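# Slowdown and heavy response time tails in processor sharing queues with Join-the-Shortest-Queue scheduling

Claude

*Autonomous unpublished manuscript*

***Abstract*—Server farms commonly combine Join-the-Shortest-Queue (JSQ) scheduling with processor sharing (PS) at the servers. A single PS queue protects each job from the variability of the others, and we prove that this protection survives JSQ. The model has finitely many servers of arbitrary speeds, Poisson arrivals, i.i.d. job sizes and any load below one. A job's response time divided by its size has an exponential moment that is bounded uniformly over the size of the job and over the job size distribution. Response time therefore has exactly as many finite moments as job size. For regularly varying job sizes we obtain the exact tail asymptotics of response time, with a constant given by the service rates of a permanent job. As the load tends to one, this constant is asymptotic to that of a single PS server with the combined speed of the farm. The results allow arbitrary tie-breaking probabilities and fixed offsets between the queues.**

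***Index Terms*—Queueing theory, response times, fairness, heavy tails.**

## I. Introduction

A load balancer using Join-the-Shortest-Queue (JSQ) sends each request to a server with the fewest requests in progress. The servers usually divide their capacity among those requests, which is modelled by processor sharing (PS). Job sizes in such systems are often heavy-tailed, and this is one of the main reasons for using PS.

Consider first a single M/G/1-PS queue with speed $\mu$, load $\rho<1$ and job size $X$. Let $T$ be the response time and $T(x)$ the response time of a job of size $x$. The *slowdown* $T(x)/x$ has mean $1/(\mu(1-\rho))$ for every $x$ and every job size distribution, which is the sense in which PS is fair. Its higher moments have bounds with the same uniformity [1]. Zwart and Boxma [2] showed that for regularly varying job sizes,
$$P(T>t)\sim P\big(X>\mu(1-\rho)t\big).$$
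Under first-come-first-served, by contrast, even the mean response time is infinite when $X$ has infinite variance.

Now put several PS queues behind a JSQ scheduler. The input to each queue depends on the states of all of them, and the product form and branching structure behind the results above are lost. Bramson [3] proved stability of JSQ networks with general job sizes. Gupta, Harchol-Balter, Sigman and Whitt [4] observed in simulations that the mean response time is nearly insensitive to the job size distribution, and similar observations for unequal speeds appear in [5]. Bor and Harrison [6] computed the response time distribution numerically for two queues with exponential job sizes, citing the fairness of PS as motivation. To our knowledge, no published result shows that slowdown remains controlled under JSQ for general job sizes, or gives the response time tail when job sizes are heavy-tailed.

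We prove three results for $N$ servers of arbitrary speeds, Poisson arrivals and i.i.d. job sizes.

1. At every load $\rho<1$ there is $\theta>0$ such that $E\,e^{\theta T(x)/x}\le2$ for every $x$ and every job size distribution (Theorem 1). The constant $\theta$ depends on the load and the servers.
2. If job sizes are regularly varying, then $P(T>t)\sim\sum_i p_iP(X>\gamma_it)$. Here $p_i$ is the probability of joining queue $i$, and $\gamma_i$ is the service rate of a job that stays there for ever (Theorem 2).
3. For a fixed job size distribution in a class that includes the regularly varying ones, $\gamma_i\sim\mu(1-\rho)$ as $\rho\uparrow1$, where $\mu$ is the total speed (Theorem 3). A very large job thus receives asymptotically all the spare capacity of the farm, although it never changes server.

Section II defines the model and a change of clock. Section III bounds the slowdown and derives the tail. Section IV evaluates the tail constant in heavy traffic and compares it with static scheduling. Section V concludes, and the proofs are in the appendices.

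## II. Response times in N JSQ-PS queues

There are $N\ge2$ PS servers with speeds $\mu_1,\dots,\mu_N$ and total speed $\mu$. We choose the unit of time so that $\min_i\mu_i=1$. Jobs arrive in a Poisson stream of rate $\lambda$. Their sizes are independent copies of $X>0$, with distribution $F$ and tail $\bar F(x)=P(X>x)$. The load is $\rho=\lambda E[X]/\mu<1$.

The state lists the residual sizes of the jobs at each server in order of arrival. We write $Q_i$ for the length of queue $i$, and
$$|Q|=\sum_iQ_i,\qquad Q_{\max}=\max_iQ_i,\qquad m=1+\min_iQ_i,\qquad n=1+|Q|.$$

### A. Scheduling rules and the tagged job

**Definition 1.** Let $K\ge1$. A *$K$-JSQ rule* chooses the queue $I$ of an arriving job with probabilities that depend only on the current queue lengths, in such a way that
$$Q_I+1\le Km. \tag{1}$$

JSQ with any tie-breaking probabilities has $K=1$. The shifted rules proposed in [6] prefer the faster server until its queue is $d$ jobs longer, and have $K=d+1$. Shortest expected delay, which minimizes $(Q_i+1)/\mu_i$, has $K=\max_i\mu_i$. A $K$-JSQ rule is used throughout.

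A *permanent job* has infinite size and is counted in the length of its queue. All other jobs are *ordinary*. Lemma 3 below shows that the system has an equilibrium distribution.

**Definition 2.** Add a permanent job to the equilibrium system at time 0, in a queue $I$ chosen by the rule. Let $Z(t)$ be the service it has received by time $t$, and put
$$p_i=P(I=i),\qquad T(x)=\inf\{t:Z(t)\ge x\}.$$

Neither the rule nor PS uses job sizes, so a job of size $x$ behaves as a permanent job until it leaves. Poisson arrivals see the equilibrium state. Hence $T(x)$ is the equilibrium response time conditional on size $x$. The unconditional response time is $T=T(X)$, with $X$ independent of $Z$.

### B. A common clock for the servers

A single PS queue becomes a branching process when time is measured in attained service [7]. Under JSQ each server has its own such clock. We use one clock that is slower than all of them:
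$$u(t)=\int_0^t\frac{ds}{n(s)}. \tag{2}$$
Since $n(t)=O(t)$ almost surely, $u(t)\to\infty$. The arguments $u$ and $v$ always denote *clock time*, while $s$ and $t$ denote real time.

In clock time, arrivals have intensity $\lambda n(u-)$. Every job present is served at rate $\mu_in/Q_i\ge1$.

**Definition 3.** A *basic system* starts empty at time 0. Either it never has a permanent job, or one is added at a fixed clock time $u_0\ge0$, to a fixed queue or to a queue chosen by the rule.

Let $(u_l,X_l)$ be the clock arrival times and sizes of the ordinary jobs. The number of arrivals is dominated by a linear birth process, so all its moments are finite on bounded clock intervals. We set $n(u)=0$ for $u<0$ and write $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Fluctuations of the arrival stream are handled by the following lemma.

**Lemma 1.** *In a basic system, let $\xi(v,x)\ge0$ be predictable and bounded by a constant multiple of $n(v-)$. Put*
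$$A=\sum_{u_l\le u}\xi(u_l,X_l),\qquad \tilde A=\int_0^u\lambda n(v)\int\xi(v,x)F(dx)\,dv .$$
*Then for all real $a>1$ and $q\ge2$,*
$$\|(A-a\tilde A)^+\|_q\le\Big(1+\frac q{\log a}\Big)\Big(E\sum_{u_l\le u}\xi(u_l,X_l)^q\Big)^{1/q}.$$

## III. Bounding the slowdown

In this section and in Appendices B and C, constants denoted by $C$ or $c$, with or without subscripts, depend only on $\rho$, $K$ and the speeds. In particular, they do not depend on $F$.

### A. Large jobs and small jobs

Fix $\alpha\in(0,1)$ so small that, with $\beta=1+\alpha$,
$$\sigma:=(1-\alpha)^2/\beta>\beta\rho K^\alpha. \tag{3}$$
For $0\le M\le\infty$ define
$$B_M(u)=1+\#\{l:u_l\le u,\ X_l>M+u-u_l\},\qquad \ell(M)=\lambda\int_M^\infty\bar F(x)\,dx. \tag{4}$$
Every job is served at clock rate at least one. So for finite $M$, at most $B_M(u)$ jobs have residual size above $M$, the permanent job included.

Fix an integer $k\ge2$ and a finite horizon $U>0$. Define
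$$b(M)=\sup_{0\le u\le U}\|B_M(u)\|_{k\beta},\qquad S=S(0)=\sup_{0\le u\le U}\|n(u)\|_{k\beta},$$
and, for $0<M<\infty$,
$$S(M)=\sup_{0\le u\le U}\Big\|\Big(\frac1M\int_{u-M}^un(v)^\beta dv\Big)^{1/\beta}\Big\|_{k\beta}.$$
Thus $S(M)$ measures the population averaged over a window of length $M$. All these quantities are finite. Finally, let
$$\mathcal E=\big(kS^{\alpha+1/k}\big)^{1/\beta}+kS^{1/(k\beta)},$$
which grows sublinearly in $S$.

**Lemma 2.** *In every basic system, for $0\le M<\infty$ and $M\le M'\le\infty$,*
$$S(M)\le C_1\big(b(M)+\mathcal E\big), \tag{5}$$
$$b(M)\le b(M')+8\big[\ell(M/2)-\ell(M')\big]S(M)+C_2\mathcal E. \tag{6}$$

Inequality (5) says that, over a window of length $M$, the whole population is controlled by the jobs larger than $M$. Inequality (6) says that a range of sizes carrying little load contributes few jobs. The constants are the same at every scale $M$.

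We can therefore descend from $M=\infty$ to $M=0$ in steps that each carry a small fixed share of the load. The number of steps does not depend on $F$, however many orders of magnitude the job sizes span. This gives the central estimate.

**Proposition 1.** *There is a constant $C_0$ such that in every basic system, $\|n(u)\|_k\le C_0k$ for all $u\ge0$ and all integers $k\ge2$.*

### B. Conditional response times

Call the system *clear* when it contains no ordinary job. The next lemma takes us back to real time and to equilibrium.

**Lemma 3.** *Every basic system is almost surely clear at arbitrarily large times. The system with no permanent job, and the system with a permanent job in queue $i$ from time 0, are regenerative, with cycles of finite mean length in real time. In each of them $\lim_t u(t)/t\ge1/(2C_0)$, and the equilibrium distribution $\pi$ satisfies*
$$\int h\,d\pi\le\sup_{u\ge0}E\big[n(u)\,h(\text{state at clock time }u)\big] \tag{7}$$
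*for every measurable $h\ge0$.*

**Theorem 1.** *Fix the speeds, $K\ge1$ and $\rho<1$. There is $\theta>0$ such that for every $K$-JSQ rule, every pair $(\lambda,F)$ with load $\rho$, and every $x>0$,*
$$E\exp\big(\theta\,T(x)/x\big)\le2. \tag{8}$$

The size $x$ need not be typical of $F$, or even lie in its support. Deconditioning gives two-sided bounds on all moments.

**Corollary 1.** *Under the same assumptions, for every real $r>0$,*
$$\mu^{-r}E[X^r]\le E[T^r]\le2\,\Gamma(r+1)\,\theta^{-r}E[X^r].$$
*In particular, $E[T^r]$ is finite if and only if $E[X^r]$ is.*

### C. Tail of the unconditional response time

Let $P_i$ and $E_i$ refer to the equilibrium of the system with a permanent job in queue $i$. The long-run service rate of that job is $\gamma_i=E_i[\mu_i/Q_i]$, and Lemma 3 gives $\gamma_i\ge1/(2C_0)$. All ordinary work that arrives in a regeneration cycle is served in that cycle. Therefore
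$$\gamma_i+\sum_j\mu_jP_i(Q_j=0)=\mu(1-\rho). \tag{9}$$

**Theorem 2.** *For every $K$-JSQ rule and every $(\lambda,F)$ with $\rho<1$, we have $T(x)/x\to1/\gamma_I$ as $x\to\infty$, almost surely and in $L^r$ for every finite $r$. If in addition $\bar F$ is regularly varying with index $-\nu$, then*
$$P(T>t)\sim\Big(\sum_{i=1}^Np_i\gamma_i^{-\nu}\Big)\bar F(t),\qquad t\to\infty. \tag{10}$$

No moment beyond the first is assumed. Deriving a tail from the long-run rate of a permanent job is an established method [8], [9]. It requires a proof that long spells of poor service are rare, and Theorem 1 supplies this for JSQ.

## IV. Evaluation of the tail constant

### A. Comparison with a pooled server

By (9), $\gamma_i<\mu(1-\rho)$, the difference being the capacity that the other servers lose by idling. In heavy traffic both terms on the left of (9) tend to zero, and we need to know which dominates.

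Fix $F$, $K$ and the speeds, and let $\lambda\uparrow\mu/E[X]$. Assume that for some $c_0\in(0,1]$,
$$\bar F(x+1)\ge c_0\bar F(x)\quad\text{for all }x\ge0. \tag{11}$$
This holds for all regularly varying distributions, and also for lognormal and exponential ones. Constants in this section may depend on $F$ but not on $\lambda$. Fix $i$ and put $g=E_i[1/m]$.

**Lemma 4.** *Under (11) there are $L,C,c>0$ such that, for all loads sufficiently close to one and all integers $k\ge1$,*
$$P_i(m\le k,\ Q_{\max}>Lk)\le Ce^{-ck}g.$$

**Lemma 5.** *Under (11), $P_i(|Q|\le q)/g\to0$ as $\rho\uparrow1$, for every fixed $q\ge1$.*

Lemma 4 says that a server is rarely idle while another has a long queue. Lemma 5 says that the whole system is rarely near empty. Both probabilities are measured against $g$, which turns out to be at most a constant multiple of $\gamma_i$.

**Theorem 3.** *Fix the speeds, $K$, and a distribution $F$ of finite mean satisfying (11). Under any $K$-JSQ rule, $\gamma_i\sim\mu(1-\rho)$ as $\rho\uparrow1$, for every $i$. In particular, if $\bar F$ is regularly varying,*
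$$\lim_{\rho\uparrow1}\ \lim_{t\to\infty}\ \frac{P(T>t)}{P\big(X>\mu(1-\rho)t\big)}=1. \tag{12}$$

The denominator in (12) is the tail of a single PS server of speed $\mu$. It is also the asymptotic lower bound against which tail-optimal multiserver schedulers are measured at high load; see [10] and the recent work of Li, Harchol-Balter and Scheller-Wolf [11], [12]. Those authors design new scheduling policies for the M/G/$n$ queue. Theorem 3 shows that ordinary JSQ-PS reaches the same benchmark in the heavy-traffic limit, without using job sizes or moving jobs.

### B. Static scheduling models

Suppose instead that jobs are sent to queue $i$ independently with probability $\mu_i/\mu$. Each queue is then M/G/1-PS, and a permanent job in queue $i$ is served at rate $\mu_i(1-\rho)$. For $\nu>1$, the single-server result [2], [8] gives the tail constant
$$\sum_i\frac{\mu_i}{\mu}\big(\mu_i(1-\rho)\big)^{-\nu}.$$
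By Theorem 3, its ratio to the JSQ constant tends to $\sum_i(\mu/\mu_i)^{\nu-1}$ as $\rho\uparrow1$. For identical servers this is $N^\nu$. Table I evaluates the ratio for the speeds used in [6].

**Table I.** Heavy-traffic limit of the ratio of the static tail constant to the JSQ tail constant.

| $(\mu_1,\mu_2)$ | $\nu=1.5$ | $\nu=2$ | $\nu=3$ |
|---|---|---|---|
| (0.9, 1.1) | 2.84 | 4.04 | 8.24 |
| (0.4, 0.8) | 2.96 | 4.50 | 11.25 |
| (1, 3) | 3.15 | 5.33 | 17.78 |

### C. Routing probabilities and offsets

Bor and Harrison ask how the tie-breaking probabilities and the offset should be chosen. For regularly varying job sizes, (10) shows that these choices affect the tail asymptotics only through $\sum_ip_i\gamma_i^{-\nu}$. By (12), all fixed choices are equivalent to first order in heavy traffic. We do not determine the best choice at a fixed load.

## V. Conclusion

With Poisson arrivals and any load below one, slowdown under JSQ-PS has an exponential tail bound that is uniform in the job's size and in the job size distribution. For regularly varying sizes, this yields the exact response time tail, which agrees with that of a pooled server in the heavy-traffic limit.

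Two limitations remain. The value of $\theta$ given by the proof is not sharp: it depends on $N$ and deteriorates rapidly as $\rho\uparrow1$, whereas the single-server case suggests order $1-\rho$. Also, we have no closed form for $\gamma_i$ at a fixed load.

## VI. Appendices

### A. Proof of Lemma 1

Let $Y(v)$ be the value of $A-a\tilde A$ with upper limit $v$, and let $f(y)=(y^+)^q$. All the moments involved are finite, so the compensation formula gives
$$Ef(Y(u))=E\int_0^u\lambda n(v)\int\big[f(Y+\xi)-f(Y)-a\xi f'(Y)\big]F(dx)\,dv,$$
where $Y=Y(v-)$ and $\xi=\xi(v,x)$.

If $Y>q\xi/\log a$, then
$$f(Y+\xi)-f(Y)\le\xi f'(Y+\xi)\le\Big(1+\frac{\log a}q\Big)^{q-1}\xi f'(Y)\le a\xi f'(Y),$$
so the bracket is nonpositive. Otherwise the bracket is at most $f(Y+\xi)\le(1+q/\log a)^q\xi^q$. A second use of the compensation formula completes the proof. ∎

### B. Proof of Lemma 2

*Proof of (5).* For $M=0$ we have $n\le1+B_0\le2B_0$, so any $C_1\ge2$ works. Let $0<M<\infty$ and write $B=B_M$.

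The *rank* of an ordinary job is its position, in order of arrival, among the ordinary jobs currently at its server. Ranks never increase. We use a weighted workload, in the spirit of the norms of [3]:
$$W=\sum_{\text{ordinary jobs}}(\text{rank})^\alpha\,\min(\text{residual size},M).$$
Then $0\le W\le Mn^\beta$. Departures do not increase $W$, and adding the permanent job does not change it. By (1), an arrival of size $x$ increases $W$ by at most $(Km)^\alpha\min(x,M)$.

Suppose that $Q_i+1\ge2B/\alpha$. The number of jobs at server $i$ with residual size at most $M$ is then at least
$$Q_i-B\ge Q_i+1-2B\ge(1-\alpha)(Q_i+1).$$
Their ranks are distinct, and $\sum_{r=1}^jr^\alpha\ge j^\beta/\beta$. Each is served at real rate $\mu_i/Q_i$. So server $i$ decreases $W$ at real rate at least $\mu_i\sigma(Q_i+1)^\alpha$. It follows that, whatever the value of $Q_i$, this rate is at least
$$\mu_i\big[\sigma(Q_i+1)^\alpha-(2B/\alpha)^\alpha\big].$$

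Let $D$ be the total clock rate at which service decreases $W$. Put $3c=\sigma-\beta\rho K^\alpha$, which lies in $(0,1)$ by (3). The sum $\sum_i\mu_i(Q_i+1)^\alpha$ is at least $\mu m^\alpha$, and also at least $n^\alpha$. Hence
$$\beta\lambda E[X]\,n(Km)^\alpha-D\le-3cn^\beta+\mu n(2B/\alpha)^\alpha\le-2cn^\beta+CB^\beta, \tag{13}$$
where the last step is Young's inequality.

Fix $u\le U$ and put $e_v=e^{-c(u-v)/M}$. Define $A$ and $\tilde A$ as in Lemma 1, with
$$\xi(v,x)=e_v\,(Km(v-))^\alpha\min(x/M,1).$$
Integrate $d(e_vW(v))/M$ over $[0,u]$. Using $W(0)=0$, $W\le Mn^\beta$ and (13), we get
$$0\le\frac{W(u)}M\le\frac1M\int_0^ue_v\big(-cn^\beta+CB^\beta\big)dv+(A-\beta\tilde A).$$
Since $e_v\ge e^{-1}$ on $[u-M,u]$, it follows that
$$\frac{c}{eM}\int_{u-M}^un^\beta dv\le\frac CM\int_0^ue_vB^\beta dv+(A-\beta\tilde A)^+. \tag{14}$$

We take $L^k$ norms in (14). By Minkowski's inequality, the first term on the right has norm at most $(C/c)\,b(M)^\beta$. For the second, note that $E[\min(X/M,1)^k]\le E[X]/M$, that $m\le n$, and that $\alpha k+1\le k\beta$. Therefore
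$$E\sum_{u_l\le u}\xi(u_l,X_l)^k\le\frac Mc\cdot\frac{\lambda E[X]}M\,K^{\alpha k}S^{\alpha k+1}\le\frac\mu cK^{\alpha k}S^{\alpha k+1}.$$
Lemma 1 with $a=\beta$ and $q=k$ bounds the norm of the second term by $CkS^{\alpha+1/k}$. Thus
$$S(M)^\beta\le C\big(b(M)^\beta+kS^{\alpha+1/k}\big),$$
which gives (5).

*Proof of (6).* The difference $B_M(u)-B_{M'}(u)$ is a sum $A$ as in Lemma 1, where $\xi(v,x)$ is the indicator of $M<x-(u-v)\le M'$. Its compensator is
$$\tilde A=\int_0^\infty\varphi(y)\,n(u-y)\,dy,\qquad\varphi(y)=\lambda\big[\bar F(M+y)-\bar F(M'+y)\big].$$
We have $\int\varphi=\ell(M)-\ell(M')\le\mu$, so $EA\le\mu S$. Lemma 1 with $a=2$ and $q=k\beta$ gives
$$\|A\|_{k\beta}\le2\|\tilde A\|_{k\beta}+C_2\mathcal E.$$
It remains to show that
$$\|\tilde A\|_{k\beta}\le4\big[\ell(M/2)-\ell(M')\big]S(M).$$

For $M=0$ this follows from Minkowski's inequality. For $M>0$, split the range of $y$ into blocks $[jM,(j+1)M)$. The average of $n(u-y)$ over a block has norm at most $S(M)$, by Jensen's inequality. Since $\bar F$ is nonincreasing,
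$$\begin{aligned}\sum_{j\ge0}M\sup_{\text{block }j}\varphi&\le\lambda\sum_{j\ge0}M\big[\bar F(M+jM)-\bar F(M'+(j+1)M)\big]\\&\le2\lambda M\bar F(M)+\ell(M)-\ell(M').\end{aligned}$$
Finally, $\lambda M\bar F(M)\le2[\ell(M/2)-\ell(M)]$, and the required bound follows. ∎

### C. Proof of Proposition 1

Let $J=\lceil16C_1\mu\rceil$. The function $\ell$ decreases continuously from $\rho\mu$ to 0. We can therefore choose
$$\infty=M_0>M_1>\dots>M_J=0\qquad\text{with}\qquad\ell(M_j)=j\rho\mu/J.$$
Fix $j<J$ and put $M^*=\min(2M_{j+1},M_j)$, which is finite.

We first pass from $M_j$ to $M^*$. If $M^*<M_j$, then $M^*/2=M_{j+1}$, so $8[\ell(M^*/2)-\ell(M_j)]\le1/(2C_1)$. Inequalities (5) and (6) give
$$b(M^*)\le b(M_j)+\tfrac12\big(b(M^*)+\mathcal E\big)+C_2\mathcal E.$$
As $b(M^*)$ is finite,
$$b(M^*)\le2b(M_j)+(1+2C_2)\mathcal E.$$
This also holds trivially when $M^*=M_j$.

We next pass from $M^*$ to $M_{j+1}$. Because $M_{j+1}\le M^*\le2M_{j+1}$, the definition of $S(\cdot)$ gives $S(M_{j+1})\le2S(M^*)$. By (6) and then (5),
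$$b(M_{j+1})\le b(M^*)+16\mu C_1\big(b(M^*)+\mathcal E\big)+C_2\mathcal E.$$

Together the two steps give $b(M_{j+1})+\mathcal E\le C_3(b(M_j)+\mathcal E)$. Since $b(\infty)=1\le\mathcal E$, we obtain
$$S\le2b(0)\le4C_3^J\,\mathcal E.$$

Recall that $S\ge1$ and $\beta-\alpha=1$. Whichever of the two terms of $\mathcal E$ is larger, the last inequality implies $S^{1-1/k}\le Ck$. Hence $S\le(Ck)^{k/(k-1)}\le C_0k$ for all $k\ge2$. The constant does not depend on $U$, and $\|n(u)\|_k\le S$ for $u\le U$. ∎

### D. Proof of Lemma 3

Proposition 1 gives $En(u)\le2C_0$. By (4), it also gives $E[B_M(u)-1]\le2C_0\ell(M)$.

Let $\varepsilon\in(0,1)$. By Markov's inequality there are finite $L$ and $M>0$ such that, at every clock time, the following event has probability at least $1-\varepsilon$: $n\le L$ and all ordinary residual sizes are at most $M$. Given this event, no job arrives in the next $M$ clock units with probability at least $\delta=e^{-\lambda(L+1)M}$. The system is then clear at the end of that interval.

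With probability at least $1-\varepsilon$, the event occurs at infinitely many of the times $M,2M,\dots$. On that set the system is clear at arbitrarily large times, by the conditional Borel–Cantelli lemma. Letting $\varepsilon\to0$ proves the first assertion.

The two systems named in the lemma regenerate whenever they become clear. Each cycle contains one clear period, of mean clock length at most $1/\lambda$. The probability of being clear at any clock time $u\ge M$ is at least $(1-\varepsilon)\delta$. The mean clock length $\tau_c$ of a cycle is therefore finite, since otherwise the long-run fraction of clear time would be zero.

The renewal-reward theorem and Fatou's lemma now give, for $h\ge0$,
$$\frac1{\tau_c}\,E\int_{\text{cycle}}nh\,du\le\sup_uE\big[n(u)h(\text{state at }u)\big].$$
Taking $h=1$ shows that the mean real length $\tau_r$ of a cycle is at most $2C_0\tau_c$. Hence $u(t)/t\to\tau_c/\tau_r\ge1/(2C_0)$. Finally,
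$$\int h\,d\pi=\frac1{\tau_r}E\int_{\text{cycle}}nh\,du,$$
and $\tau_r\ge\tau_c$ gives (7). ∎

### E. Proof of Theorem 1 and Corollary 1

Fix $x>0$ and an integer $k\ge1$. For a state with no permanent job, let $h$ be the $k$th moment of $T(x)/x$ when the tagged job is added to that state.

Consider the basic system in which the tagged job is added at clock time $u_0$. It is served at clock rate at least one. It therefore receives $x$ units of service within real time $\int_{u_0}^{u_0+x}n(v)\,dv$. By the Markov property, Hölder's and Minkowski's inequalities, and Proposition 1,
$$E\big[n(u_0-)\,h(\text{state at }u_0-)\big]\le E\Big[n(u_0)\Big(\frac1x\int_{u_0}^{u_0+x}n\,dv\Big)^k\Big]\le\big(C_0(k+1)\big)^{k+1}.$$
Here $u_0-$ refers to the system just before the job is added. By (7),
$$E\big[(T(x)/x)^k\big]\le\big(C_0(k+1)\big)^{k+1}.$$
Summing the exponential series gives (8), for a $\theta>0$ that depends only on $C_0$.

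It follows that $P(T(x)/x>y)\le2e^{-\theta y}$, and so $E[T(x)^r]\le2\Gamma(r+1)\theta^{-r}x^r$. Also $T(x)\ge x/\mu$. Integrating with respect to $F$ proves the corollary. ∎

### F. Proof of Theorem 2

For a state with no permanent job, let $h$ be the probability that the system is never clear after the tagged job is added. By the first assertion of Lemma 3, the right side of (7) is zero. So the system of Definition 2 becomes clear almost surely.

From then on it is the regenerative system with a permanent job in queue $I$. The strong law gives $Z(t)/t\to\gamma_I$, and hence $T(x)/x\to1/\gamma_I$. Convergence in $L^r$ follows from (8).

Now let $\bar F$ be regularly varying. Since $X$ is independent of $Z$,
$$\frac{P(T>t)}{\bar F(t)}=E\Big[\frac{\bar F(t/Y_t)}{\bar F(t)}\Big],\qquad Y_t=\frac t{Z(t)}. \tag{15}$$
The integrand tends to $\gamma_I^{-\nu}$ almost surely.

Potter's bound [13, Theorem 1.5.6] provides $t_0$ and $C'$ such that $\bar F(t/y)/\bar F(t)\le C'y^{\nu+1}$ whenever $y\ge1$ and $t/y\ge t_0$. If instead $t\ge t_0>t/y$, the ratio is at most
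$$\frac1{\bar F(t)}\le\frac{C'(t/t_0)^{\nu+1}}{\bar F(t_0)}\le\frac{C'y^{\nu+1}}{\bar F(t_0)}.$$
So for $t\ge t_0$, the integrand in (15) is at most a constant multiple of $1+Y_t^{\nu+1}$.

Theorem 1, applied with $x=t/y$, gives
$$P(Y_t>y)=P\big(T(t/y)>t\big)\le2e^{-\theta y}\qquad\text{for all }t,y>0.$$
The integrands in (15) are therefore uniformly integrable, and (10) follows. ∎

### G. Proof of Lemma 4

We use two facts about the system with a permanent job in queue $i$.

First, two jobs at the same server almost surely do not leave together. For this to happen, the later job's size must equal the earlier job's residual size at the moment of arrival. That residual size decreases strictly, so it is an atom of $F$ at only countably many times. Hence $m$ changes in steps of one.

Second, consider the history of arrival times, routing decisions and departures. It determines the service attained by each job, and the rule does not use sizes. Given this history, at a fixed time or at a departure time, the sizes of the ordinary jobs present are therefore independent. Each is distributed as $X$ conditioned to exceed that job's attained service. By (11):

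**(R)** Given the history, the jobs present have residual size above 1 independently, each with probability at least $c_0$.

Choose $\lambda_0<\mu/E[X]$ and $M\ge1$ such that $\lambda_0E[\min(X,M)]>\mu-1$. Let $Y(s)$ be the sum of $\min(X_l,M)$ over the arrivals in a real interval of length $s$, minus $(\mu-1)s$. There are $\zeta,c_2>0$ such that
$$Ee^{-\zeta Y(s)}\le e^{-c_2s}\qquad\text{for all }s\ge0\text{ and }\lambda\ge\lambda_0.$$
Put $c_1=c_0(1-e^{-\zeta})$, and choose an integer $H\ge2$ with $\zeta NMK\le c_1H/2$. Set $k_r=H^rk$ and $L=KH^N$.

Start the system clear. Let $t$ be a time at which $m\le k$ and $Q_{\max}>Lk$. We may assume that $m$ has already exceeded $k_N$ by time $t$, because this happens after an almost surely finite time.

The sets
$$\mathcal S_r=\{j:Q_j(t)\le Kk_r\},\qquad 0\le r\le N,$$
are nested, nonempty and proper. So $\mathcal S_r=\mathcal S_{r+1}=:\mathcal S$ for some $r<N$. Let $\tau$ be the last time before $t$ at which $m$ fell from $k_{r+1}+1$ to $k_{r+1}$.

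On $[\tau,t]$ we have $m\le k_{r+1}$. By (1), any queue that receives a job in this interval has at most $Kk_{r+1}$ jobs at time $t$. It therefore belongs to $\mathcal S$. Thus all arrivals in $(\tau,t]$ go to $\mathcal S$, whose total speed is at most $\mu-1$.

Let $w$ be the sum of $\min(\text{residual size},M)$ over the jobs in $\mathcal S$. With $Y$ measured from $\tau$, we obtain
$$w(\tau)+Y(t-\tau)\le w(t)\le NMKk_r. \tag{16}$$

Now fix $r$, a nonempty proper set $\mathcal S$, and one of the successive times $\tau$ at which $m$ falls from $k_{r+1}+1$ to $k_{r+1}$. Every queue then has at least $k_{r+1}-1$ jobs. By (R), the conditional expectation of $e^{-\zeta w(\tau)}$ given the history is at most $e^{-c_1(k_{r+1}-1)}$. Later arrivals are independent of the state at $\tau$. By Markov's inequality, the conditional expected measure of the set of $t\ge\tau$ satisfying (16) is at most
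$$e^{\zeta NMKk_r}\,e^{-c_1(k_{r+1}-1)}\int_0^\infty e^{-c_2s}ds\le Ce^{-c_1k_{r+1}/2}.$$

Each such fall is preceded by its own rise from $k_{r+1}$ to $k_{r+1}+1$. Rises occur at arrivals, at a long-run rate of at most
$$\lambda P_i(m=k_{r+1})\le\lambda k_{r+1}g.$$
Taking time averages and summing over $r$ and $\mathcal S$ gives
$$P_i(m\le k,\ Q_{\max}>Lk)\le2^NC\lambda g\sum_{r<N}k_{r+1}e^{-c_1k_{r+1}/2}.$$
Since $\lambda<\mu/E[X]$ and $k_{r+1}\ge k$, the lemma follows. ∎

### H. Proof of Lemma 5

For $y>0$ define
$$\Phi_y=\exp\Big(-\sum\min(R/y,1)\Big),\qquad V(y)=\int_0^\infty\min(x,y)\bar F(x)\,dx,$$
where the sum is over the residual sizes $R$ of the ordinary jobs.

Let $\iota_y$ be the capacity that is idle or is serving jobs of residual size above $y$, the permanent job included. Between arrivals, $\Phi_y$ increases continuously at rate $\Phi_y(\mu-\iota_y)/y$. An arrival multiplies it by $e^{-\min(X/y,1)}$. Its mean increase and decrease balance in equilibrium, so
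$$E_i[\Phi_y\iota_y]=\kappa(y)\,E_i\Phi_y,$$
where
$$\kappa(y)=\mu-\lambda\int_0^ye^{-x/y}\bar F(x)\,dx\le\mu(1-\rho)+\lambda V(y)/y.$$
On $\{|Q|\le q\}$ we have $\Phi_y\ge e^{-q}$. The permanent job also ensures that $\iota_y\ge1/q$ there. Hence
$$E_i\Phi_y\ge\frac{e^{-q}}q\cdot\frac{P_i(|Q|\le q)}{\mu(1-\rho)+\lambda V(y)/y}. \tag{17}$$

We shall find a weight $\omega\ge0$, not depending on $\lambda$, such that for loads near one,
$$\int_1^\infty\omega(y)\,E_i\Phi_y\,dy\le Cg\qquad\text{and}\qquad\int_1^\infty\frac{y\,\omega(y)}{V(y)}\,dy=\infty. \tag{18}$$
The lemma then follows by integrating (17) against $\omega$ and applying Fatou's lemma as $\rho\uparrow1$.

*Case 1: $E[X^2]<\infty$.* Take $\omega(y)=y^{-2}$. The function $V$ is bounded, so the second integral in (18) diverges.

For $y\ge1$, property (R) and the inequality $1-e^{-1/y}\ge1/(2y)$ give
$$E_i\Phi_y\le E_i\exp\big(-c_0(|Q|-1)/(2y)\big).$$
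Integrating against $y^{-2}$ gives at most $CE_i[1/|Q|]$. This is at most $2Cg$, because $|Q|\ge m/2$.

*Case 2: $E[X^2]=\infty$.* Take $\omega=\bar F$. Let $R_{(1)}\ge R_{(2)}\ge\cdots$ be the ordinary residual sizes, and let $D_y$ be the number of them that exceed $y$. For $z<\infty$ consider the bounded process
$$\Psi=\int_0^z(1-e^{-D_y})\,dy=\sum_j(e^{1-j}-e^{-j})\min(R_{(j)},z).$$
Every residual size decreases at real rate at most $2\mu/m$. The same bound holds for $\Psi$, since its weights sum to at most one. An arrival of size $x$ increases $\Psi$ by $(1-e^{-1})\int_0^{\min(x,z)}e^{-D_y}dy$. Balance in equilibrium gives
$$\lambda(1-e^{-1})\int_0^z\bar F(y)\,E_ie^{-D_y}\,dy\le2\mu g.$$
Since $\Phi_y\le e^{-D_y}$, letting $z\to\infty$ proves the first part of (18).

For the second part, note that $V$ is concave with $V(0)=0$ and $V''=-\bar F$ almost everywhere. Also $V(y)\to\infty$ because $E[X^2]=\infty$, and $V(y)/y\to0$ because $E[X]<\infty$. The function $r=yV'/V$ takes values in $[0,1]$ and satisfies, almost everywhere,
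$$r'=\frac{r(1-r)}y-\frac{y\bar F}V.$$

Suppose that $\int_1^\infty y\bar F/V\,dy<\infty$. Then $\int_1^\infty r(1-r)\,dy/y<\infty$ and $r$ converges, necessarily to 0 or 1.

- If the limit is 0, then $\int_1^\infty r\,dy/y<\infty$, so $V$ is bounded.
- If the limit is 1, then $\int_1^\infty(1-r)\,dy/y<\infty$, so $V(y)/y$ has a positive limit.

Both conclusions are false, so (18) holds. ∎

### I. Proof of Theorem 3

Let $k_0\ge1$ be an integer. Apply Lemma 4 with $k=k_0j$ on each event $\{m=j\}$. Since $E_i[1/Q_{\max}]\le\gamma_i$, we obtain
$$\begin{aligned}g&\le E_i\big[1/m;\ Q_{\max}\le Lk_0m\big]+\sum_{j\ge1}P_i(m=j,\ Q_{\max}>Lk_0j)\\&\le Lk_0\gamma_i+Cg\sum_{j\ge1}e^{-ck_0j}.\end{aligned}$$
Fix $k_0$ so large that the last term is at most $g/2$. Then $g\le2Lk_0\gamma_i$ for all loads near one.

Some server is idle exactly when $m=1$. For every $k\ge1$, Lemma 4 gives
$$P_i(m=1)\le P_i(|Q|\le NLk)+Ce^{-ck}g.$$
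Divide by $g$, let $\rho\uparrow1$ using Lemma 5, and then let $k\to\infty$. This shows that $P_i(m=1)=o(g)$, and hence $P_i(m=1)=o(\gamma_i)$.

The idle capacity in (9) is at most $\mu P_i(m=1)$. Therefore $\mu(1-\rho)=\gamma_i(1+o(1))$.

Finally, a regularly varying tail is everywhere positive and has $\bar F(x+1)/\bar F(x)\to1$, so it satisfies (11). Equation (12) now follows from (10) and $\sum_ip_i=1$. ∎
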